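# Convergence of the iterates of a null-space interior-point algorithm on analytic problems: a sharp threshold for the inner tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the iterates of the null-space primal-dual interior-point algorithm of Liu and Yuan converge to a single point on real analytic, possibly nonconvex, problems. The barrier parameter $\mu$ is reduced geometrically, and each barrier subproblem is solved to the tolerance $\kappa\mu^a$. We consider bounded runs that are not stopped by the infeasibility test, with bounded Hessian approximations and uniformly positive definite reduced Hessians. If $0<a<1$ and the linear independence constraint qualification holds at the limit points, then the sequence of all inner iterates has finite length and converges to a Karush-Kuhn-Tucker point. No second-order condition, strict complementarity or isolation of solutions is needed. For $1/2<a<1$, the Mangasarian-Fromovitz condition suffices. The bound $a<1$ is sharp. For every $\kappa$ and every reduction factor, we construct a polynomial problem with five variables and two bounds on which the outer iterates oscillate forever when $a\ge1$. This happens for all small initial barrier parameters, from an open set of starting points, and for all admissible Hessian approximations. For $a=1$, convergence is restored by linear independence together with strict complementarity. The main tool is a Łojasiewicz inequality that is linear in the duality gap.

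**Key words:** Primal-dual interior-point methods, null-space technique, convergence of iterates, Łojasiewicz inequality, inexact solution of subproblems

## 1. Introduction

This paper is concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in\mathcal I,\qquad h_i(x)=0,\ i\in\mathcal E, \tag{1.1}$$

where $\mathcal I$ and $\mathcal E$ are finite sets and all functions are real analytic on $\Re^n$. Following Fiacco and McCormick [8], many interior-point methods treat (1.1) in two loops. The inner loop takes descent steps on the barrier subproblem

$$\min\ f(x)-\mu\sum_{i\in\mathcal I}\ln y_i\quad\text{s.t.}\quad g(x)+y=0,\quad h(x)=0, \tag{1.2}$$

until its Karush-Kuhn-Tucker (KKT) residual is below a tolerance. The outer loop then reduces $\mu$ and the tolerance.

Strong global convergence theorems for such methods are due to Byrd, Gilbert and Nocedal [4], Liu and Sun [12], Chen and Goldfarb [5], and Liu and Yuan [13], among others. These theorems describe limit points. They do not say that the iterates converge, and the local analysis in [13] takes convergence as an assumption. When solutions are not isolated, it remains possible that every reduction of $\mu$ moves the computed solution by a fixed distance. The global theory in [13] also makes no distinction between monotone tolerances that tend to zero.

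Two lines of work bear on this question. The first concerns the central path. It can be badly behaved for smooth convex problems (Gilbert, Gonzaga and Karas [9]), while convergence theorems hold for convex problems with analytic data (Graña Drummond and Peterzil [10]). A nonconvex problem can have several central paths, however, and an algorithm need not stay on one of them.

The second line is based on the gradient inequality of Łojasiewicz [14] and Kurdyka [11]. It gives convergence of the iterates for unconstrained descent methods (Absil, Mahony and Andrews [1]), proximal methods (Attouch, Bolte and Svaiter [2]) and several SQP methods (Bolte and Pauwels [3]). Perturbations that decay quickly in time can be allowed (Chill and Jendoubi [6]). Tao [16, 17] gives counterexamples and convergence theorems for splitting methods whose smoothing parameter follows a prescribed schedule. In a two-loop barrier method, the merit function changes infinitely often, at times determined by the run, and its derivatives blow up near the boundary. A gradient inequality for each fixed $\mu$ does not control the sum of the movements over all $\mu$.

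We settle the question for the algorithm of [13] with $\mu_{j+1}=\chi\mu_j$ and tolerances $\epsilon_j=\kappa\mu_j^a$, under the linear independence constraint qualification (LICQ). We also treat the Mangasarian-Fromovitz constraint qualification (MFCQ). All results concern bounded infinite runs whose Hessian approximations satisfy the uniform bounds in Assumption 4.1.

1. If $0<a<1$ and LICQ holds at every limit point, the whole sequence has finite length and converges to a KKT point. The error is bounded by a positive power of $\mu_j$. For $1/2<a<1$, MFCQ can replace LICQ (Theorem 4.7).
2. If $a=1$, the sequence has finite length and converges to a KKT point when LICQ and strict complementarity hold at the limit points (Theorem 5.1).
3. If $a\ge1$, convergence can fail for a polynomial objective with two bound constraints. The failure occurs for all small $\mu_0$, from an open set of starting points, and for every admissible choice of Hessian approximations (Theorem 6.1).

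Thus solving the subproblems more accurately can destroy convergence. A tolerance proportional to $\mu$, which is a common choice (see, for example, [18]), lies exactly at the threshold. To our knowledge, neither the convergence theorems nor the threshold were known.

Section 2 proves the inequality on which the analysis rests, and Section 3 states the algorithm. The three results are proved in Sections 4, 5 and 6. Section 7 contains final remarks.

We write $Y=\operatorname{diag}(y)$, $U=\operatorname{diag}(u)$ and $e=(1,\dots,1)^T$. The Lagrangian is $L(x,\lambda)=f(x)+\lambda_{\mathcal I}^Tg(x)+\lambda_{\mathcal E}^Th(x)$. Unmarked norms are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the iteration or on $\mu_j$.

## 2. A Łojasiewicz inequality with a duality gap

On the central path of a convex program, the error in the objective is at most the duality gap. We need a nonconvex substitute for this fact. It must keep the linear dependence on the gap, because that dependence determines the threshold $a=1$.

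Call a set or function *definable* if it is globally subanalytic. We use the following standard facts (see van den Dries and Miller [7]).

- Analytic functions restricted to closed balls are definable, and definability is preserved by first-order formulas over the real field.
- A definable subset of $\Re$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- For small $t>0$, a definable function of $t$ either vanishes or is the sum of a convergent Puiseux series. The series has a rational leading exponent and can be differentiated termwise.

**Lemma 2.1** *Let $f,c_1,\dots,c_m$ $(m\ge0)$ be real analytic on $\Re^n$, let $\mathcal B$ be a closed ball, and let $f^*\in\Re$. There are $t_0>0$, $C>0$ and $\theta\in[1/2,1)$ such that*

$$|f(x)-f^*|\le C\sum_{i=1}^m|\lambda_ic_i(x)|+\Big\|\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla c_i(x)\Big\|^{1/\theta} \tag{2.1}$$

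*for all $\lambda\in\Re^m$ and all $x\in\mathcal B$ with $|f(x)-f^*|<t_0$.*

For $m=0$ this is the classical inequality. The proof uses curves of nearly minimal gradient, as in [11], and the finiteness of the set of exponents in a definable family, which is due to Miller [15].

**Proof.** Let $G(x,\lambda)=\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)$. For $s,t\in(0,1)$, define

$$\mathcal S(s,t)=\Big\{(x,\lambda)\in\mathcal B\times\Re^m:\ |f(x)-f^*|=t,\ \ \sum_i|\lambda_ic_i(x)|\le st\Big\}.$$

If, for some $s$, this set is empty for all small $t$, then (2.1) holds with $C=1/s$. We may therefore suppose that, for each $s$, it is nonempty for all small $t$. Let $\psi(s,t)$ be the infimum of $\|G\|$ over $\mathcal S(s,t)$. Select definably a point $(x(s,t),\lambda(s,t))\in\mathcal S(s,t)$ at which $\|G\|\le\psi(s,t)+t$.

Put $\hat c_i(s,t)=c_i(x(s,t))$. Let $p_i(s)=0$ if $\hat c_i(s,t)$ vanishes for all small $t$, and otherwise let

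$$p_i(s)=\lim_{t\downarrow0}\ t\,\partial_t\hat c_i(s,t)/\hat c_i(s,t).$$

The function $p_i$ is definable and takes rational values, so its range is finite. Choose $N\ge1$ with $N>|p_i(s)|$ for all $i$ and $s$, and now fix $s=1/(2N)$.

For small $t$ we have $|\partial_t\hat c_i|\le N|\hat c_i|/t$. Since $x(s,\cdot)$ is bounded, its Puiseux expansion gives $\|\partial_tx\|\le Ct^{\delta-1}$ for some $\delta\in(0,1)$. Differentiating $|f(x(s,t))-f^*|=t$ yields

$$1=|\nabla f^T\partial_tx|\le\|G\|\,\|\partial_tx\|+\sum_i|\lambda_i|\,|\partial_t\hat c_i|\le C(\psi(s,t)+t)\,t^{\delta-1}+\tfrac12 .$$

Take $\theta\in[1/2,1)$ with $\theta>1-\delta$. Then $\psi(s,t)\ge t^\theta$ for all $t$ below some $t_0$.

Finally, consider any $(x,\lambda)$ with $x\in\mathcal B$ and $t=|f(x)-f^*|\in(0,t_0)$. Either $\sum_i|\lambda_ic_i(x)|>st$, or $\|G(x,\lambda)\|\ge t^\theta$. In both cases (2.1) holds with $C=2N$. □

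## 3. The algorithm

For $z=(x,y)$ with $y>0$, a vector $u>0$ and a symmetric matrix $B$, let

$$r=\begin{bmatrix}g+y\\h\end{bmatrix},\quad R=\begin{bmatrix}\nabla g&\nabla h\\I&0\end{bmatrix},\quad P=\begin{bmatrix}I&0\\0&Y\end{bmatrix},\quad Q=\begin{bmatrix}B&0\\0&Y^{-1}U\end{bmatrix},\quad q=\begin{bmatrix}\nabla f\\-\mu Y^{-1}e\end{bmatrix}.$$

The merit function and the residual of (1.2) are

$$\phi(z;\mu,\rho)=f(x)-\mu\sum_{i\in\mathcal I}\ln y_i+\rho\|r(z)\|,$$

$$\operatorname{res}(z,u,v;\mu)=\big\|\big(\nabla_xL(x,(u,v)),\ Yu-\mu e,\ r(z)\big)\big\|_\infty .$$

We combine Algorithms 3.1 and 5.1 of [13] and number all inner iterations consecutively. To study the limit, we omit the rule that stops the outer loop when $\mu$ is small. We also allow backtracking, and we state only those properties of the multiplier update that are used below.

**Algorithm 3.1**

**Step 0** Choose $\kappa_1,\kappa_2,\eta>0$, $\xi,\tau,\chi\in(0,1)$, $\sigma\in(0,1/2)$, $0<\gamma_1<1<\gamma_2$, and positive tolerances $\epsilon_j\to0$. Choose $\mu_0,\rho_0>0$, $x^0$, $y^0>0$, and $u^0$ with $y_i^0u_i^0\in[\gamma_1\mu_0,\gamma_2\mu_0]$. Set $k=j=0$.

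**Step 1** Set $\mu=\mu_j$. If $\|P_kR_kr^k\|<\eta\|r^k\|$, stop.

**Step 2** If $r^k=0$, set $p^k=0$ and $\vartheta_k=0$. Otherwise find a range-space step $p^k$ with

$$\vartheta_k:=\|r^k\|-\|r^k+R_k^Tp^k\|\ge\kappa_1\frac{\|P_kR_kr^k\|^2}{\|r^k\|},\qquad \|P_k^{-1}p^k\|\le\kappa_2\|R_kr^k\|. \tag{3.1}$$

Find $d^k=(d_x^k,d_y^k)$ and $\lambda^k$ satisfying

$$Q_kd^k+R_k\lambda^k=-q^k,\qquad R_k^Td^k=R_k^Tp^k. \tag{3.2}$$

The null-space step is $w^k=d^k-p^k$.

**Step 3** If the inequality

$$(q^k)^Td^k+\tfrac12(w^k)^TQ_kw^k\le\tau\rho\,\vartheta_k \tag{3.3}$$

holds for $\rho=\rho_k$, set $\rho_{k+1}=\rho_k$. Otherwise let $\rho_{k+1}$ be the least $\rho\ge2\rho_k$ for which it holds. Put $\pi_k=(q^k)^Td^k-\rho_{k+1}\vartheta_k$.

**Step 4** Find $\alpha_k\in(0,1]$ such that $y^k+\alpha_kd_y^k\ge\xi y^k$ and

$$\phi(z^k+\alpha_kd^k;\mu,\rho_{k+1})\le\phi(z^k;\mu,\rho_{k+1})+\sigma\alpha_k\pi_k. \tag{3.4}$$

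Use either the largest such step-size or backtracking from $1$ with a fixed factor. Set

$$x^{k+1}=x^k+\alpha_kd_x^k,\qquad y^{k+1}=\max\{y^k+\alpha_kd_y^k,\,-g(x^{k+1})\}.$$

**Step 5** Set $v^{k+1}=\lambda^k_{\mathcal E}$. Choose $u^{k+1}$ with $y_i^{k+1}u_i^{k+1}\in[\gamma_1\mu,\gamma_2\mu]$, taking $u_i^{k+1}=\lambda_i^k$ whenever $y_i^{k+1}\lambda_i^k\in(\gamma_1\mu,\gamma_2\mu)$.

**Step 6** If $\operatorname{res}(z^{k+1},u^{k+1},v^{k+1};\mu)<\epsilon_j$, set $\mu_{j+1}=\chi\mu_j$ and increase $j$ by one. Increase $k$ by one and return to Step 1.

Step 1 is the infeasibility test (4.35) of [13]. It detects approximate infeasible stationary points and approximate Fritz John points. The maximum in Step 4 increases neither $\|r\|$ nor $\phi$.

The iterations that use $\mu_j$ form *loop $j$*, and $k_j$ denotes the first of them. The points $x^{k_j}$ are the outer iterates. In a statement about iteration $k$, the symbols $j$, $\mu$ and $\epsilon$ refer to the loop containing $k$.

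## 4. Convergence of the whole sequence

The following assumption is in force throughout Sections 4 and 5.

**Assumption 4.1**

*(1) The functions $f$, $g$ and $h$ are real analytic on $\Re^n$.*

*(2) Algorithm 3.1 generates an infinite sequence, and $\{x^k\}$ is bounded.*

*(3) There are $\beta_1,\beta_2>0$ such that, for all $k$, $\|B_k\|\le\beta_2$ and $d^TQ_kd\ge\beta_1\|d_x\|^2$ whenever $R_k^Td=0$.*

Item (3) corresponds to Assumption 4.1(3) of [13], with constants independent of $\mu$. It allows $B_k$ to be indefinite.

**4.1. Estimates that are uniform in the barrier parameter.** Define

$$\|d\|_k^2=\|d_x\|^2+\mu\|Y_k^{-1}d_y\|^2,\qquad s_k=\big(\|r^k\|+\|w^k\|_k^2\big)^{1/2}.$$

By Steps 5 and 6, $y_i^ku_i^k\in[\gamma_1\mu,\gamma_2\mu/\chi]$. Hence

$$|d^TQ_kd'|\le C\|d\|_k\|d'\|_k,\qquad |(q^k)^Td|\le C\|d\|_k. \tag{4.1}$$

If $R_k^Td=0$, then $\gamma_1\mu\|Y_k^{-1}d_y\|^2\le d^TQ_kd+\beta_2\|d_x\|^2\le(1+\beta_2/\beta_1)\,d^TQ_kd$. Therefore

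$$d^TQ_kd\ge c\|d\|_k^2\quad\text{whenever }R_k^Td=0. \tag{4.2}$$

Steps 1 and 2 give $\vartheta_k\ge\kappa_1\eta^2\|r^k\|$. If $r^k=0$, then (3.3) holds because $(q^k)^Td^k=-(w^k)^TQ_kw^k$. So Step 3 is well defined, and

$$\pi_k\le-(1-\tau)\rho_{k+1}\vartheta_k-\tfrac12(w^k)^TQ_kw^k\le-cs_k^2. \tag{4.3}$$

The next lemma adapts arguments of [4, 13] to a varying $\mu$.

**Lemma 4.2** *The sequence $\{y^k\}$ is bounded, and $\rho_k$ is eventually constant. Moreover,*

$$\|d^k\|_k\le Cs_k\le C, \tag{4.4}$$

$$\|\nabla_xL(x^k,\lambda^k)\|\le Cs_k,\qquad |y_i^k\lambda_i^k-\mu|\le C\sqrt\mu\,s_k\quad(i\in\mathcal I), \tag{4.5}$$

$$\|r^{k+1}\|\le\|r(z^k+\alpha_kd^k)\|\le\|r^k\|+C\alpha_k^2s_k^2. \tag{4.6}$$

**Proof.** Fix $K$. Let $M_K=\max\{1,\|y^0\|_\infty,\dots,\|y^K\|_\infty\}$ and $f_{\min}=\inf_kf(x^k)$. For $k\le K$, put

$$V_k=\|r^k\|+\rho_k^{-1}\Big(f(x^k)-f_{\min}+\mu\sum_i\ln(M_K/y_i^k)\Big).$$

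The logarithms are nonnegative. So this quantity does not increase when $\rho$ is increased, when Step 4 is taken, or when $\mu$ is reduced. Thus $\|r^k\|\le V_0\le C(1+\ln M_K)$ for $k\le K$. Since $\{g(x^k)\}$ is bounded, $M_K\le C(1+\ln M_K)$ with $C$ independent of $K$. Hence $\{y^k\}$ and $\{r^k\}$ are bounded.

By (3.1), $\|p^k\|_k\le C\|r^k\|$. Multiplying the first equation of (3.2) by $w^k$ gives

$$(w^k)^TQ_kw^k=-(q^k)^Tw^k-(w^k)^TQ_kp^k .$$

With (4.1) and (4.2), this yields $\|w^k\|_k\le C$, and (4.4) follows. The same identity shows that the left side of (3.3) equals

$$(q^k)^Tp^k-(w^k)^TQ_kp^k-\tfrac12(w^k)^TQ_kw^k\le C\|r^k\|.$$

Thus (3.3) holds for all $\rho$ above a fixed number. Each increase at least doubles $\rho_k$, so there are finitely many increases.

The first equation of (3.2) reads

$$\nabla_xL(x^k,\lambda^k)=-B_kd_x^k,\qquad y_i^k\lambda_i^k-\mu=-u_i^k(d_y^k)_i, \tag{4.7}$$

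which gives (4.5). Finally, $\|r^k+\alpha_kR_k^Td^k\|\le\|r^k\|$ by convexity, and Taylor's theorem gives (4.6). □

Let $\rho$ be the final penalty parameter, and let $\bar y\ge1$ bound all the $y_i^k$. We shift the merit function by a constant in each loop and define

$$\phi_k=f(x^k)+\mu\sum_i\ln(\bar y/y_i^k)+\rho\|r^k\|.$$

A reduction of $\mu$ cannot increase this quantity. By (3.4), (4.3) and (4.4), for all large $k$,

$$\phi_k-\phi_{k+1}\ge c\,\alpha_ks_k^2\ge c\,s_k\|x^{k+1}-x^k\|. \tag{4.8}$$

Hence $\phi_k$ eventually decreases to a finite limit $\phi^*$. We write

$$\Delta_k=\phi_k-\phi^*,\qquad \ell_j=(j+1)\mu_j .$$

**Lemma 4.3** *For each $\Lambda>0$ there is $c_\Lambda>0$ with the following property. If $\|\lambda^k\|\le\Lambda$ and $s_k\le c_\Lambda\min\{\epsilon,\sqrt\mu\}$, then $k$ is the last iteration of its loop.*

**Proof.** Constants in this proof may depend on $\Lambda$. Suppose that $s_k\le\sqrt\mu$. The maximum in Step 4 changes a slack variable by at most $\|r(z^k+\alpha_kd^k)\|\le Cs_k^2$. By (4.4) and (4.5),

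$$|y_i^{k+1}\lambda_i^k-\mu|\le|y_i^k\lambda_i^k-\mu|+|y_i^k\lambda_i^k|\frac{|(d_y^k)_i|}{y_i^k}+Cs_k^2\le C\sqrt\mu\,s_k .$$

If $s_k/\sqrt\mu$ is small enough, Step 5 therefore gives $(u^{k+1},v^{k+1})=\lambda^k$. By (4.4)–(4.6), the residual in Step 6 is then at most $Cs_k$. This is less than $\epsilon$ when $c_\Lambda$ is small. □

**Lemma 4.4** *We have $x^{k+1}-x^k\to0$ and $r^k\to0$, so every limit point of $\{x^k\}$ is feasible. If some loop is infinite, then $s_k\to0$.*

**Proof.** By (4.8), $\sum_k\alpha_ks_k^2<\infty$. With (4.4), this gives $x^{k+1}-x^k\to0$.

Suppose that some loop is infinite. Then $\mu$ is eventually fixed, and the boundedness of $\phi_k$ keeps the $y_i^k$ away from zero. Also $\|d^k\|=O(s_k)$. For all $\alpha$ below a fixed positive number, we have $y^k+\alpha d_y^k\ge\xi y^k$ and

$$\phi(z^k+\alpha d^k;\mu,\rho)-\phi(z^k;\mu,\rho)\le\alpha\pi_k+O(\alpha^2s_k^2).$$

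By (4.3), $\alpha_k$ is bounded away from zero. Hence $s_k\to0$ and $r^k\to0$.

If all loops are finite, then $r^{k_j}\to0$ by Step 6. By (4.6), the increases of $\|r^k\|$ are summable, so again $r^k\to0$. □

**4.2. Regular iterations.** We call iteration $k$ *$\Lambda$-regular* if

$$\|\lambda^k\|\le\Lambda\quad\text{and}\quad y_i^k\ge\mu/\Lambda\quad(i\in\mathcal I).$$

By (4.5), there is $c_0>0$ such that $s_k\le c_0\sqrt\mu$ implies $|y_i^k\lambda_i^k-\mu|\le\mu/2$ for all $i\in\mathcal I$. Iterations with $s_k\le c_0\sqrt\mu$ are called *centered*. We consider two cases:

**(A)** the sequence $\{\lambda^k\}$ is bounded;

**(B)** MFCQ holds at every limit point of $\{x^k\}$.

**Lemma 4.5** *If LICQ holds at every limit point, then (A) holds. In either case (A) or (B), the following statements are true.*

*(i) For some $\Lambda$, all iterations in case (A), and all centered iterations in case (B), are $\Lambda$-regular.*

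*(ii) Every loop is finite.*

*(iii) The sequence $\{(u^{k_j},v^{k_j})\}_{j\ge1}$ is bounded, and $\Delta_{k_j}\le C(\ell_j+\epsilon_{j-1})$ for large $j$.*

**Proof.** We begin with an observation. Suppose that, along a subsequence, vectors $\tilde\lambda^k$ are given for which $\nabla_xL(x^k,\tilde\lambda^k)$ and $Y_k\tilde\lambda^k_{\mathcal I}$ are bounded, while $\|\tilde\lambda^k\|\to\infty$. Normalize and pass to a limit, using $r^k\to0$. We obtain a limit point $\bar x$ and a vector $\bar\lambda\ne0$ with

$$\nabla g(\bar x)\bar\lambda_{\mathcal I}+\nabla h(\bar x)\bar\lambda_{\mathcal E}=0,\qquad\bar\lambda_ig_i(\bar x)=0\quad(i\in\mathcal I).$$

So LICQ fails at $\bar x$. If $\tilde\lambda^k_{\mathcal I}\ge0$, then MFCQ fails as well. By (4.4) and (4.5), the observation applies to $\lambda^k$, which proves the first assertion.

(i) In case (A), let $\|\lambda^k\|\le\Lambda_0$ for all $k$. If $y_i^k\le\mu/\Lambda_0$, then $(d_y^k)_i\ge0$ by (4.7). Otherwise $y_i^{k+1}\ge\xi\mu/\Lambda_0$. Since $\mu$ never increases, induction gives $y_i^k/\mu\ge\min\{y_i^0/\mu_0,\ \xi/\Lambda_0\}$.

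In case (B), centered iterations have $\lambda^k_{\mathcal I}>0$, so their multipliers are bounded by the observation. They also satisfy $y_i^k\ge\mu/(2\lambda_i^k)$.

(ii) In an infinite loop $s_k\to0$, so all late iterations are centered. This contradicts (i) and Lemma 4.3.

(iii) In case (A), boundedness follows from $y_i^k\ge c\mu$ and Step 5. In case (B), it follows from Step 6 and the observation. Step 5 now gives $y_i^{k_j}\ge c\mu_j$ in both cases. Since $|\ln\mu_j|\le C(j+1)$,

$$0\le\phi_{k_j}-f(x^{k_j})\le C(\ell_j+\epsilon_{j-1}).$$

In particular, $f(x^{k_j})\to\phi^*$. At the outer iterates,

$$\sum_{i\in\mathcal I}|u_ig_i|+\sum_{i\in\mathcal E}|v_ih_i|\le u^Ty+\|(u,v)\|\,\|r\|\le C(\mu_j+\epsilon_{j-1}),\qquad\|\nabla_xL\|\le C\epsilon_{j-1}.$$

Lemma 2.1, applied to the constraints $(g,h)$ with $f^*=\phi^*$, completes the proof. □

The following estimate is the central step. Lemma 2.1 controls the movement while $\Delta_k$ is large compared with $\ell_j$, and the inner tolerance controls the rest.

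**Lemma 4.6** *Suppose that every loop is finite, and let $\Lambda>0$. There are $C>0$ and $\theta\in[1/2,1)$ such that, for all large $J$,*

$$\sum_{\substack{k\ge k_J\\ k\ \Lambda\text{-regular}}}\|x^{k+1}-x^k\|\le C\Delta_{k_J}^{1-\theta}+C\sum_{j\ge J}\frac{\ell_j}{\min\{\epsilon_j,\sqrt{\mu_j}\}}. \tag{4.9}$$

**Proof.** At a $\Lambda$-regular iteration, $0\le\phi_k-f(x^k)\le C\ell_j+\rho\|r^k\|$. Hence $f(x^k)\to\phi^*$ along these iterations. By (4.5),

$$\sum_{i\in\mathcal I}|\lambda_i^kg_i(x^k)|+\sum_{i\in\mathcal E}|\lambda_i^kh_i(x^k)|\le\sum_{i\in\mathcal I}|\lambda_i^k|y_i^k+\Lambda\|r^k\|\le C(\mu+s_k^2).$$

Apply Lemma 2.1, and recall that $s_k$ is bounded and $1/\theta\le2$. We obtain a constant $C_1$ such that every late $\Lambda$-regular iteration satisfies

$$\Delta_k\le C_1\big(\ell_j+s_k^{1/\theta}\big). \tag{4.10}$$

We divide these iterations into three classes.

The first class has $\Delta_k\ge2C_1\ell_j$. Here $s_k\ge c\Delta_k^\theta$ by (4.10). By (4.8) and concavity,

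$$\|x^{k+1}-x^k\|\le C\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\le C\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big).$$

Since $\Delta_k$ is nonincreasing, this class contributes at most $C\Delta_{k_J}^{1-\theta}$.

The second class has $\Delta_k<2C_1\ell_j$ and $s_k>c_\Lambda\min\{\epsilon_j,\sqrt{\mu_j}\}$. The differences $\Delta_k-\Delta_{k+1}$ of its members in loop $j$ add up to at most $2C_1\ell_j$. By (4.8), these steps have total length at most $C\ell_j/\min\{\epsilon_j,\sqrt{\mu_j}\}$.

The third class consists of the remaining iterations. By Lemma 4.3, it has at most one member in loop $j$, and the length of that step is at most $C\sqrt{\mu_j}\le C\ell_j/\sqrt{\mu_j}$. Adding the three contributions gives (4.9). □

**4.3. The convergence theorem.**

**Theorem 4.7** *Suppose that Assumption 4.1 holds and*

$$\sum_{j=0}^\infty\frac{(j+1)\mu_j}{\epsilon_j}<\infty. \tag{4.11}$$

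*Suppose also that one of the following holds:*

*(a) $\{\lambda^k\}$ is bounded, as is the case when LICQ holds at every limit point;*

*(b) MFCQ holds at every limit point, and $\sum_j\epsilon_j/\sqrt{\mu_j}<\infty$.*

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a KKT point $x^*$ of (1.1).*

*The conditions on the tolerances hold for $\epsilon_j=\kappa\mu_j^a$ with $\kappa>0$, provided that $0<a<1$ in case (a) and $1/2<a<1$ in case (b). For these tolerances there is $\zeta>0$ such that $\|x^k-x^*\|\le C\mu_j^\zeta$ for all $k\ge k_j$.*

**Proof.** By Lemma 4.5, every loop is finite. The series in (4.9) converges by (4.11) and the geometric decrease of $\mu_j$. In case (a), all iterations are $\Lambda$-regular, so the length is finite.

In case (b), the centered iterations are covered by (4.9). The others have $s_k>c_0\sqrt{\mu_j}$. By (4.8) and Lemma 4.5(iii), their total length in a late loop $j$ is at most

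$$C\Delta_{k_j}/\sqrt{\mu_j}\le C(\ell_j+\epsilon_{j-1})/\sqrt{\mu_j}, \tag{4.12}$$

which is summable.

Thus $x^k\to x^*$ in both cases. The vectors $(u^{k_j},v^{k_j})$ are bounded and $u^{k_j}>0$. Passing to a limit in the test of Step 6 shows that $x^*$ is a KKT point.

For the stated power tolerances, Lemma 4.5(iii) shows that the right side of (4.9) is bounded by a positive power of $\mu_J$. In case (b), so is the sum of (4.12) over $j\ge J$. This gives the rate. □

Since a feasible point at which MFCQ fails is a Fritz John point, we obtain a statement that needs no regularity of the constraints.

**Corollary 4.8** *Suppose that Assumption 4.1 holds and $\epsilon_j=\kappa\mu_j^a$ with $1/2<a<1$. Then either the whole sequence $\{x^k\}$ converges to a KKT point, or it has a limit point that is a feasible Fritz John point violating MFCQ.*

## 5. Proportional tolerances under strict complementarity

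For $\epsilon_j=\kappa\mu_j$, the series (4.11) diverges. Under strict complementarity, the contributions of successive loops can instead be made to telescope.

**Theorem 5.1** *Suppose that Assumption 4.1 holds and $\epsilon_j=\kappa\mu_j$. Suppose that LICQ holds at every limit point, and that strict complementarity holds at every limit point that is a KKT point. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a KKT point.*

**Proof.** By Lemma 4.5, all loops are finite, all iterations are $\Lambda$-regular for some $\Lambda$, and $\Delta_{k_j}\le C\ell_j$. As in Theorem 4.7, it suffices to prove that the length is finite.

For $\nu\in(0,1/4]$, call an iteration *flat* if $s_k\le t:=\mu^{1-\nu}$. By (4.8), the other iterations of a late loop $j$ have total length at most $C(j+1)\mu_j^\nu$. Their total length over all loops is therefore finite, for every choice of $\nu$. We may assume that there are infinitely many flat iterations.

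It follows that each point of the limit set $\Omega$ is a limit of flat iterates. Late flat iterations are centered, so (4.5) shows that $\Omega$ consists of KKT points. The set $\Omega$ is compact, and it is connected because $x^{k+1}-x^k\to0$. By LICQ, the multipliers are continuous on $\Omega$. By strict complementarity, the active set is locally constant on $\Omega$, and hence equals a fixed set $\mathcal A$.

Let $\hat\lambda(x)$ be the least-squares multiplier for the constraints $g_{\mathcal A}$ and $h$. The function

$$V(x)=\sum_{i\in\mathcal A}\ln\hat\lambda_i(x)-\sum_{i\in\mathcal I\setminus\mathcal A}\ln(-g_i(x))$$

is smooth near $\Omega$. It is therefore bounded and Lipschitz on a compact neighborhood of $\Omega$, which contains all late iterates.

Consider a late flat iteration, and omit the superscript $k$. We have $\mu\le t$, $\|r\|\le t^2$, and $y_i\lambda_i=\mu+O(\sqrt\mu\,t)$. For $i\in\mathcal I\setminus\mathcal A$, $y_i$ is bounded away from zero, so $\lambda_i=O(\mu)$. Let

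$$L_{\mathcal A}=f+\lambda_{\mathcal A}^Tg_{\mathcal A}+\lambda_{\mathcal E}^Th .$$

By (4.5), $\nabla_xL_{\mathcal A}=O(t)$, and so $\lambda_{\mathcal A\cup\mathcal E}=\hat\lambda(x)+O(t)$. Thus $y_i=O(\mu)$ for $i\in\mathcal A$. The full gradient of $L_{\mathcal A}$ in $(x,\lambda_{\mathcal A},\lambda_{\mathcal E})$ is therefore $O(t)$.

As in Lemma 4.6, $f(x^k)\to\phi^*$, and so $L_{\mathcal A}\to\phi^*$. Apply Lemma 2.1 with $m=0$ to $L_{\mathcal A}$. This gives $L_{\mathcal A}=\phi^*+O(t^b)$ for some $b\in(1,3/2]$ that does not depend on $\nu$. Hence

$$f(x)=L_{\mathcal A}+\sum_{i\in\mathcal A}\lambda_iy_i+O(t^2)=\phi^*+|\mathcal A|\mu+O(t^b).$$

We also have

$$\ln y_i=\ln\mu-\ln\hat\lambda_i(x)+O(t/\sqrt\mu)\quad(i\in\mathcal A),\qquad \ln y_i=\ln(-g_i(x))+O(t^2)\quad(i\in\mathcal I\setminus\mathcal A).$$

Now fix $\nu$ so small that $b(1-\nu)\ge1+\nu$. There are numbers $A_j$ such that every late flat iteration in loop $j$ satisfies

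$$\phi_k=A_j+\mu_jV(x^k)+O(\mu_j^{1+\nu}). \tag{5.1}$$

In a late loop that contains flat iterations, let $k'$ and $k''$ be the first and the last of them. For $k'\le k<k''$, Lemma 4.3 gives $s_k\ge c\mu_j$. By (4.8) and (5.1), there is a constant $C_2$, the same for all loops, with

$$\sum_{k'\le k<k''}\|x^{k+1}-x^k\|\le C_2\big(V(x^{k'})-V(x^{k''})\big)+C\mu_j^\nu. \tag{5.2}$$

Each late step not counted in (5.2) is either not flat, or is a step $k''$ of length $O(\mu_j^{1-\nu})$. These steps have finite total length, so the changes of $V$ across them are absolutely summable. Since $V$ is bounded, the partial sums over $j$ of the right sides of (5.2) are bounded. This proves the theorem. □

## 6. A polynomial problem with oscillating iterates

We now show that Theorem 4.7 does not extend to $a\ge1$, and that strict complementarity cannot be removed from Theorem 5.1. The problem has the form

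$$\min_{x\in\Re^5}\ f(x)\quad\text{s.t.}\quad-x_1\le0,\quad-x_2\le0, \tag{6.1}$$

so LICQ holds everywhere.

**Theorem 6.1** *For every $\chi\in(0,1)$ and $\kappa>0$, there are a polynomial $f$ and a number $M>0$ with the following property. Fix arbitrary values of $\beta_1$, $\beta_2$ and the other constants of Algorithm 3.1. For every sufficiently small $\mu_0$, there is a nonempty open set $\mathcal O$ of strictly feasible points of (6.1) such that the following holds.*

*Consider any run with $x^0\in\mathcal O$, $y^0=-g(x^0)$, tolerances $0<\epsilon_j\le\kappa\mu_j$, and matrices satisfying Assumption 4.1(3). The run is infinite and bounded, all its loops are finite, and*

$$(-1)^{j+1}x_5^{k_j}\ge\frac1{2M}\qquad(j=0,1,2,\dots). \tag{6.2}$$

**6.1. The construction.** Let $l$ be the affine function with $l(1)=1$ and $l(\chi^{1/8})=-1$. For $T\in\Re^2$ and $t\in\Re$, define

$$\Gamma(t)=\big(l(t),\,1-l(t)^2\big),\qquad D(T,t)=\|T-\Gamma(t)\|^2\,\|T+\Gamma(t)\|^2 .$$

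With $T^*=(1,0)$, we have $\Gamma(1)=T^*$ and $\Gamma(\chi^{1/8})=-T^*$. Let

$$f(x)=\frac{x_1^8}8+\frac{x_2^{24}}{24}+\nu_1x_2^{24}\,D\Big(\frac{(x_3,x_4)}{x_2^2},\frac{x_1}{x_2^3}\Big)+\nu_2x_2^{24}\Big(Mx_5-\frac{x_3}{x_2^2}\Big)^2, \tag{6.3}$$

where $\nu_1,\nu_2,M>0$ are chosen below. This is a polynomial, because $x_2^6\,\Gamma(x_1/x_2^3)$ is a polynomial and $D$ is homogeneous of degree four in $(T,\Gamma)$.

For $\delta=\mu^{1/24}$, introduce the scaled point $\omega=(S,Z,T,X)$ by

$$S=x_1/\delta^3,\qquad Z=x_2/\delta,\qquad T=(x_3,x_4)/x_2^2,\qquad X=Mx_5 .$$

Let $b_p(t)=(t^p-1)/p-\ln t\ge0$. Up to a constant depending on $\mu$, the barrier function $F=f-\mu\ln x_1-\mu\ln x_2$ equals $\mu W(\omega)$, where

$$W=E+b_{24}(Z)+G,\qquad E=b_8(S)+\nu_1Z^{24}D(T,S/Z^3),\qquad G=\nu_2Z^{24}(X-T_1)^2 .$$

The function $W$ is nonnegative, does not depend on $\mu$ or $M$, and is invariant under $(T,X)\mapsto(-T,-X)$. It vanishes at $\omega_\pm=(1,1,\pm T^*,\pm1)$. These points describe two central paths, both consisting of global minimizers of $F$. Below, $\Gamma$ stands for $\Gamma(S/Z^3)$.

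Replacing $\mu$ by $\chi\mu$ at a fixed $x$ changes the scaled point by

$$(S,Z,T,X)\mapsto(S_0S,\,Z_0Z,\,T,\,X),\qquad S_0=\chi^{-1/8},\quad Z_0=\chi^{-1/24}. \tag{6.4}$$

Write $\omega(S)=(S,Z_0,-T^*,-1)$, so that (6.4) takes $\omega_-$ to $\omega(S_0)$.

The mechanism is as follows. After $\mu$ is reduced, $S$ relaxes before the other variables can move. This exchanges the two wells $T=\pm\Gamma$ while $T$ stays in place. Then $Z$ relaxes slowly enough for $T$ to follow its new well to the opposite side. Finally $X$ follows $T_1$.

**6.2. Choice of the constants.** We have $\|\Gamma\|^2=1-l^2+l^4\ge3/4$ and

$$D=(\|T\|^2+\|\Gamma\|^2)^2-4\langle T,\Gamma\rangle^2 .$$

It follows that

$$\langle T,\Gamma\rangle=0\ \Rightarrow\ D\ge\tfrac9{16},\qquad\qquad\nabla_TD=0\ \Leftrightarrow\ T\in\{0,\Gamma,-\Gamma\}. \tag{6.5}$$

*Choice of $\nu_1$.* At $\omega(1)$ we have $T=\Gamma$, so $D$ and its gradient vanish there. Hence $|\partial_SD|\le C(S-1)$ at $\omega(S)$ for $1\le S\le S_0$. Since $b_8'(S)\ge S-1$ for $S\ge1$, we can fix $\nu_1$ so small that

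$$\partial_SW(\omega(S))\ge(S-1)/2\qquad(1\le S\le S_0). \tag{6.6}$$

*Choice of $\nu_2$.* Let $W_0=b_8(S_0)+b_{24}(Z_0)+1=W(\omega(S_0))+1$. The set

$$\mathcal C=\{(S,Z,T):\ S,Z>0,\ E+b_{24}(Z)\le W_0\}$$

is compact and does not depend on $\nu_2$. Fix $E_0>0$ with $3E_0<\frac9{16}\nu_1\min_{\mathcal C}Z^{24}$.

By (6.5), $\langle T,\Gamma\rangle$ is bounded away from zero on $\mathcal C\cap\{E\le3E_0\}$. If $\nabla_{(S,T)}E=0$ at a point of this set, then $T=\pm\Gamma$, hence $S=1$, and hence $E=0$. So there is $c_1>0$ with $\|\nabla_{(S,T)}E\|\ge2c_1$ on $\mathcal C\cap\{E_0\le E\le3E_0\}$.

The level set $\mathcal W=\{W\le W_0\}$ is compact, and its points satisfy $(S,Z,T)\in\mathcal C$ and $G\le W_0$. Since $\sqrt G=\sqrt{\nu_2}\,Z^{12}|X-T_1|$, there is $C_0$, independent of $\nu_2$, such that on $\mathcal W$

$$\|\nabla_TG\|\le C_0\sqrt{\nu_2},\qquad|G(\omega)-G(\omega')|\le C_0\sqrt{\nu_2}+O(|Z-Z'|+|X-X'|). \tag{6.7}$$

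Fix $\nu_2$ with $C_0\sqrt{\nu_2}\le\min\{c_1,E_0\}$. Then

$$\|\nabla_{(S,T)}W\|\ge c_1\quad\text{on }\mathcal W\cap\{E_0\le E\le3E_0\}. \tag{6.8}$$

*Choice of a radius $\varrho$.* Take $S_1\in(1,S_0)$ close to $1$, and $S_2>S_0$ close to $S_0$. Let $\mathcal N(S)$ be the closed ball of radius $2\varrho$ about $\omega(S)$ in the maximum norm. By (6.6) and continuity, we can fix $c_2>0$ and $0<\varrho<\min\{1/2,\,S_0-S_1,\,S_2-S_0\}$ so that:

- **(N1)** $\partial_SW\ge c_2$ on $\mathcal N(S)$ for all $S\in[S_1,S_2]$;
- **(N2)** the maximum of $W$ on $\mathcal N(S_0)$ is less than both $W_0$ and the minimum of $W$ on $\mathcal N(S_2)$;
- **(N3)** $E<E_0$ and $\langle T,\Gamma\rangle>0$ on $\mathcal N(S_1)$.

*Choice of $M$.* The set $\mathcal W_+=\mathcal W\cap\{E\le3E_0,\ \langle T,\Gamma\rangle>0\}$ is compact. Its only critical point of $W$ is $\omega_+$. Indeed, $\partial_XW=0$ gives $X=T_1$, then $\nabla_TW=0$ gives $T=\Gamma$, and the remaining equations give $S=Z=1$. So there is $c_3>0$ such that

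$$\omega\in\mathcal W_+,\quad\|\nabla W(\omega)\|<c_3\quad\Longrightarrow\quad\|\omega-\omega_+\|_\infty<\varrho/S_0. \tag{6.9}$$

Set $M=2\kappa/c_3$. The polynomial (6.3) now depends only on $\chi$ and $\kappa$.

**6.3. One inner loop.**

**Lemma 6.2** *There is $\bar\mu>0$, depending only on $\kappa$, $\beta_1$, $\beta_2$ and the constants of the algorithm, with the following property. Suppose that Assumption 4.1(3) holds, and that a loop with $\mu\le\bar\mu$ and $\epsilon\le\kappa\mu$ starts with $r=0$ and $\|\omega-\omega(S_0)\|_\infty<\varrho$. Then the loop is finite, keeps $r=0$ and $\omega\in\mathcal W$, and ends with $\|\omega-\omega_+\|_\infty<\varrho/S_0$.*

**Proof.** All order symbols refer to $\delta\to0$ and are uniform over the loops described in the lemma. The end point is counted among the iterates of the loop.

The constraints are linear, so $r=0$ and $y=(x_1,x_2)$ throughout, and Step 1 does not stop the run. The merit function equals $F$. Thus $W$ is nonincreasing, and the iterates stay in $\mathcal W$ by (N2). If the loop were infinite, the run would satisfy Assumption 4.1 and LICQ, contrary to Lemma 4.5(ii). So the loop is finite.

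*Size of the steps.* Eliminating $\lambda^k$ from (3.2) gives

$$H_kd_x^k=-\nabla F(x^k),\qquad H_k=B_k+\operatorname{diag}(u_1^k/x_1^k,\ u_2^k/x_2^k,\ 0,0,0).$$

Assumption 4.1(3) says that $H_k\succeq\beta_1I$. Since $u_i^k/x_i^k=O(\mu/\delta^6)$, we have $\|H_k\|\le\beta_2+1$ for small $\mu$. Hence (3.4) gives

$$F(x^k)-F(x^{k+1})\ge\frac{\sigma\beta_1}{\beta_2+1}\,\|\nabla F(x^k)\|\,\|x^{k+1}-x^k\|. \tag{6.10}$$

By the chain rule,

$$\partial_1F=\frac\mu{\delta^3}\partial_SW,\quad x_2\partial_2F=\mu\big(Z\partial_ZW-2\langle T,\nabla_TW\rangle\big),\quad\nabla_{(x_3,x_4)}F=\frac\mu{x_2^2}\nabla_TW,\quad\partial_5F=\mu M\partial_XW. \tag{6.11}$$

So $\|d_x^k\|=O(\delta^{21})$, and a single step changes $\omega$ by $O(\delta^{18})$.

A step of Euclidean length $s$ changes $T$ by $O(s/\delta^2)$ and $(Z,X)$ by $O(s/\delta)$. The total decrease of $F$ in the loop is at most $\mu W_0$. From (6.10) and (6.11) we obtain two facts.

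- **(F1)** The steps from points with $\partial_SW\ge c_2$ have total length $O(\delta^3)$. The total variation of $(Z,T,X)$ over them is $O(\delta)$.
- **(F2)** The steps from points with $\|\nabla_{(S,T)}W\|\ge c_1$ have total length $O(\delta^2)$. The total variation of $(Z,X)$ over them is $O(\delta)$.

*The test in Step 6.* By (4.7), $x_i^{k+1}\lambda_i^k=\mu(1+O(\delta^{18}))$ for $i=1,2$. So Step 5 sets $u^{k+1}=\lambda^k$. If the test is passed, then $|\partial_if-u_i|<\kappa\mu$ for $i=1,2$, and hence $x_i\partial_iF=O(\mu\delta)$. Also $|\partial_iF|<\kappa\mu$ for $i=3,4,5$. By (6.11), the end point satisfies

$$\nabla_{(S,Z,T)}W=O(\delta),\qquad|\partial_XW|\le\kappa/M=c_3/2. \tag{6.12}$$

*First phase.* As long as $S$ has stayed in $[S_1,S_2]$, induction with (N1) and (F1) keeps $(Z,T,X)$ within $\varrho+O(\delta)$ of $(Z_0,-T^*,-1)$. By (N1) and (6.12), the loop cannot end during this time. So there is a first iterate with $S\notin[S_1,S_2]$. Because single steps are small, it lies in $\mathcal N(S_1)$ or $\mathcal N(S_2)$. The second possibility contradicts (N2) and the monotonicity of $W$. By (N3), this iterate has $E<E_0$ and $\langle T,\Gamma\rangle>0$.

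*Second phase.* We claim that $E<3E_0$ for the rest of the loop. Otherwise, let $\omega''$ be the first later iterate with $E\ge3E_0$, and let $\omega'$ be the last iterate before it with $E\le E_0$. The iterates strictly between them satisfy (6.8). By (F2) and the bound on a single step, $(Z,X)$ changes by $O(\delta)$ between $\omega'$ and $\omega''$. Since $W(\omega'')\le W(\omega')$, (6.7) gives

$$2E_0\le E(\omega'')-E(\omega')\le b_{24}(Z')-b_{24}(Z'')+G(\omega')-G(\omega'')\le E_0+O(\delta).$$

This is impossible for small $\delta$, which proves the claim.

On $\mathcal C\cap\{E\le3E_0\}$, the product $\langle T,\Gamma\rangle$ is bounded away from zero. A step of size $O(\delta^{18})$ cannot change its sign. The end point therefore lies in $\mathcal W_+$, and (6.9) and (6.12) complete the proof. □

**Proof of Theorem 6.1.** Let $\mu_0\le\bar\mu$, and let $\mathcal O$ be the set of points whose scaled coordinates for $\mu_0$ satisfy $\|\omega-\omega(S_0)\|_\infty<\varrho$. By Lemma 6.2, loop $0$ ends within $\varrho/S_0$ of $\omega_+$. By (6.4), loop $1$ starts within $\varrho$ of $(S_0,Z_0,T^*,1)$.

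This point is the image of $\omega(S_0)$ under $(T,X)\mapsto(-T,-X)$. The reflection preserves $W$ and the class of admissible matrices. So Lemma 6.2 shows that loop $1$ ends within $\varrho/S_0$ of $\omega_-$. By induction, $|Mx_5^{k_j}-(-1)^{j+1}|<\varrho<1/2$ for every $j$, which gives (6.2). All scaled iterates lie in the compact set $\mathcal W$, so the run is bounded. □

The limit points of these runs have $x_1=x_2=0$. They are global minimizers of the nonnegative polynomial (6.3), and both multipliers vanish there, in agreement with Theorem 5.1.

**Corollary 6.3** *Fix $\chi\in(0,1)$ and $\kappa,a>0$, and let $\epsilon_j=\kappa\mu_j^a$. The iterates converge for every problem and every run that satisfy Assumption 4.1 and LICQ at all limit points if and only if $a<1$.*

**Proof.** For $a<1$, apply Theorem 4.7(a). For $a\ge1$, apply Theorem 6.1 with $\mu_0\le\min\{1,\bar\mu\}$ and $B_k=I$. □

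## 7. Conclusion

For analytic problems, under Assumption 4.1 and LICQ, the tolerance $\kappa\mu^a$ guarantees convergence of the iterates of the Liu-Yuan algorithm exactly when $a<1$. Lemma 2.1 controls the iterates until the merit function is within about $\mu|\ln\mu|$ of its limit. A tolerance that is large compared with this quantity ends the inner loop before the remaining decrease can carry the iterates far. With a tolerance of order $\mu$, the iterates may travel from one central path to another in every loop.

Condition (4.11) already holds for $\epsilon_j=(j+1)^3\mu_j$, so under LICQ the sufficient condition and the counterexample are separated only by a power of $|\ln\mu|$. We have not closed this logarithmic gap. We also leave open the range $a\le1/2$ under MFCQ alone, and the behavior of runs in which the test of Step 1 is omitted and the penalty parameter diverges.
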